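# Distribution-freeness stops at independence: testing Gaussian vector copulas with unspecified multivariate margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport ranks yield tests of independence between two random vectors whose null distributions do not depend on the margins. For two real variables, ordinary ranks do the same under every copula. We ask whether any multivariate procedure can. Let $d$ be the larger of the two dimensions, and let the margins be absolutely continuous but otherwise unspecified. We prove that, for $d\ge2$, an exactly distribution-free test of a real-analytic vector copula has power equal to its size against independence. For a Gaussian vector copula with cross-correlation matrix $R\ne0$, its power equals its size against every absolutely continuous alternative. This holds at every sample size and for every statistic, rank-based or not. Analyticity cannot be weakened to infinite differentiability. We then determine what conservative tests achieve against the Gaussian copulas with matrices $(1-\delta)R$. If $d\le7$, there are tests that keep their level for all margins and attain the efficient normal-theory local power at all margins satisfying prescribed smoothness and curvature bounds. If $d\ge8$, no test that keeps its level for all margins attains this local power function at standard Gaussian margins. The smallest detectable $\delta$ there is $n^{-4/d}$, up to a power of $\log n$.

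## 1. Introduction

Rank methods for bivariate dependence rest on two facts. The ranks are distribution-free under independence, which gives the tests of Spearman and Kendall. More generally, their distribution depends on the copula alone, which gives exact tests, exact confidence sets and a rank likelihood (Hoff, 2007). This freedom from the margins can be remarkably cheap. In the Gaussian copula model, the normal-score rank correlation is as accurate as the Pearson correlation is under normality, and it is semiparametrically efficient (Klaassen and Wellner, 1997).

For random vectors, the first fact was recovered through the transport ranks of Chernozhukov et al. (2017) and Hallin et al. (2021). Shi, Drton, Hallin and Han (2025) use them to build exactly distribution-free quadrant, Spearman, Kendall and van der Waerden tests of independence. They stress that control of the size uniformly over the margins is stronger than pointwise asymptotic validity. The present paper concerns the second fact: can such control be had at a null hypothesis of *dependence*, and at what cost?

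### 1.1 Testing a vector copula

The vector copula of $(X_1,X_2)$ is the joint law of the population transport ranks of $X_1$ and $X_2$ (Fan and Henry, 2023). It is the object whose moments the Spearman and van der Waerden matrices estimate. Let the two dimensions be $d=d_1\ge d_2$. We obtain three results.

1. For $d\ge2$, independence is the only Gaussian vector copula that admits a nontrivial exactly distribution-free test. For every analytic vector copula, such a test is powerless against independence (Theorem 3.1). No new definition of multivariate ranks can change this.
2. A test of the Gaussian copula with matrix $R$ that has level $\alpha$ for all margins has power at most $\alpha+n^2(4\delta)^{d/2}$ against $(1-\delta)R$ at standard Gaussian margins (Theorem 4.2).
3. This obstruction is sharp up to logarithms. For $d\le7$ and $R\neq 0$, validity for all margins is compatible with full normal-theory local power against these alternatives at regular margins (Theorem 4.3).

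### 1.2 Transport ranks and semiparametric efficiency

For univariate margins, rank-based efficiency in Gaussian copula models is treated by Klaassen and Wellner (1997), Hoff, Niu and Wellner (2014) and Segers, van den Akker and Werker (2014). These works exploit the invariance of ranks under increasing transformations. Gradients of convex functions do not form a group in dimension two or more, so that route is closed. Whether another one exists is the question settled by Theorem 3.1.

The Gaussian vector copula is the semiparametric canonical correlation model of Bryan, Niles-Weed and Hoff (2021), who propose a multirank likelihood for it. Deb, Bhattacharya and Sen (2021) study the efficiency of transport rank tests near the null hypotheses of equal distributions and of independence. Hallin, Werker and Zhou (2026) treat models in which residuals are i.i.d. with unspecified density, so that their ranks are ancillary. Kono (2026) proves efficiency of plug-in estimators of transport functionals of one smooth distribution in dimensions two and three. None of these works addresses tests of a dependent vector copula that are valid for all margins.

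Theorem 3.1 is a completeness theorem in the tradition of Bell, Blackwell and Breiman (1960) and Mattner (1996). Its proof continues the model analytically to nonconvex potentials. The proof of Theorem 4.2 uses the Poisson functional representation of Li and El Gamal (2018). Perturbations too fine to be seen in a sample also underlie lower bounds for transport costs (Niles-Weed and Rigollet, 2022); here they must leave the copula exactly unchanged. Theorem 4.3 combines a pilot estimate with an estimate of its error, as in Robins and van der Vaart (2006), and with multiscale testing of Wasserstein distance, as in Do Ba et al. (2011).

### 1.3 A motivating example

Take two observations of a pair of real variables with Gaussian copula and parameter $r$. They are concordant with probability $\frac12+\frac1\pi\arcsin r$, whatever the margins.

Now let $Z_1$ be standard normal in $\mathbb R^2$, let $Z_2$ be standard normal in $\mathbb R$, and let ${\rm E}[Z_1Z_2]=re_1$. Observe $X_1=AZ_1$ and $X_2=Z_2$, with $A$ symmetric and positive definite. The vector copula does not depend on $A$. For the grid $\{\pm e_1/2\}$, the transport ranks of two copies of $X_1$ are determined by their first coordinates. The probability of concordance is therefore
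$$\frac12+\frac1\pi\arcsin\frac{rA_{11}}{\|Ae_1\|},$$
and $A_{11}/\|Ae_1\|$ takes every value in $(0,1]$. This statistic is distribution-free only at $r=0$. We shall see that no other statistic does better.

### 1.4 Outline of the paper

Section 2 defines the model. Section 3 treats exact distribution-freeness, and Section 4 treats the local powers of conservative tests. Section 5 concludes. All proofs are in Section 6.

## 2. Vector copulas and distribution-freeness

### 2.1 Definitions

For $k=1,2$, let the reference distribution ${\rm Q}_k$ on $\mathbb R^{d_k}$ be the spherical uniform on the unit ball, the uniform on the unit cube, or the standard Gaussian. Let $\Omega_k$ be the open ball, the open cube, or $\mathbb R^{d_k}$, accordingly.

For every absolutely continuous ${\rm P}_k$ there is an a.s. unique gradient of a convex function $F_k$ that pushes ${\rm P}_k$ to ${\rm Q}_k$. Its inverse is again the gradient of a convex function, $\nabla\psi_k$ (McCann, 1995). The *vector copula* of $(X_1,X_2)$ is the law $\mathsf C$ of $(Z_1,Z_2)=(F_1(X_1),F_2(X_2))$. Conversely, $\mathsf C$ and the margins determine the law of
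$$(X_1,X_2)=(\nabla\psi_1(Z_1),\nabla\psi_2(Z_2)).$$
We observe $n$ i.i.d. copies of this pair. "All margins" always means all pairs of absolutely continuous margins.

A statistic is *distribution-free at $\mathsf C$* if its law under $\mathsf C$ is the same for all margins. A possibly randomized test $\phi$ of $\mathsf C$ is *similar* if ${\rm E}\phi=\alpha$ for all margins. It is *valid* if ${\rm E}\phi\le\alpha$ for all margins. Throughout, $0<\alpha<1$. The tests of Shi et al. (2025), with exact critical values, are similar tests of ${\rm Q}_1\otimes{\rm Q}_2$.

### 2.2 Gaussian and analytic copulas

With Gaussian references, the *Gaussian vector copula* $\mathsf C_R$ is the centered normal law with ${\rm Cov}(Z_k)=I$ and ${\rm E}[Z_1Z_2']=R$, where $\|R\|_{\rm op}<1$. Its *center-outward version* is obtained by transporting each $Z_k$ radially to the spherical uniform. In that version, the van der Waerden scores of the population ranks are jointly Gaussian.

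**Assumption 2.1.** The copula $\mathsf C$ has a Lebesgue density $p$. There are connected open sets $D_k\subset\Omega_k$ of full measure such that $z_1\mapsto p(z_1,\cdot)$ and $z_2\mapsto p(\cdot,z_2)$ are real-analytic $L^1$-valued maps on $D_1$ and $D_2$.

Both versions of $\mathsf C_R$ satisfy this assumption. So does every copula whose density relative to ${\rm Q}_1\otimes{\rm Q}_2$ is a polynomial. For the spherical uniform in dimension at least two, take $D_k$ to be the punctured ball.

## 3. Distribution-free tests beyond independence

### 3.1 A completeness theorem

**Theorem 3.1.** *Let $d_1\ge2$, $d_2\ge1$ and $n\ge1$, and let $\mathsf C$ satisfy Assumption 2.1. Let $\phi$ be a bounded statistic with ${\rm E}\phi=a$ under $\mathsf C$ for all margins.*

*(i) Then ${\rm E}\phi=a$ whenever $X_1$ and $X_2$ are independent and absolutely continuous.*

*(ii) If $\mathsf C$ is either version of $\mathsf C_R$ with $R\ne0$, then ${\rm E}\phi=a$ under every absolutely continuous distribution of $(X_1,X_2)$.*

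In case (ii), three consequences follow.

- Every similar test has power identically $\alpha$. The same is true of every test that is unbiased against all other Gaussian copulas and all margins, since continuity in $R$ makes such a test similar.
- A statistic that is distribution-free at one nonzero $R$ has the same law at every $R$ and all margins. Thus no margin-free statistic has an informative marginal likelihood.
- No bounded statistic has an expectation that is a nonconstant function of $R$ alone. In this sense Kendall's tau has no vector analogue.

### 3.2 The role of the assumptions

The proof shows that certain derivatives of $\phi$, suitably averaged, vanish wherever the observations of $X_1$ are distinct. The rest is a matter of connectedness. In dimension two or more, one observation can be moved around the others. On the line it cannot, and the ordinary ranks record the obstruction.

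**Proposition 3.2.** *Let $d_1\ge2$, $d_2=1$, $n=5$, and let ${\rm Q}_2$ be uniform on $(0,1)$. There is a copula whose density relative to ${\rm Q}_1\otimes{\rm Q}_2$ is positive and $C^\infty$, and which has a similar test with power greater than $\alpha$ against independence whenever $X_1$ has a positive density.*

Hence analyticity cannot be replaced by smoothness in Theorem 3.1(i).

## 4. Local asymptotic powers

### 4.1 The Gaussian benchmark

From now on the references are Gaussian, and $\gamma$ denotes a standard Gaussian law or density. Fix $R\ne0$. We test $\mathsf C_R$ against the weaker dependence $\mathsf C_{(1-\delta)R}$, $\delta>0$. This is the testing problem behind an upper confidence bound on the strength of dependence.

Orthogonal changes of coordinates in each block preserve the model. We may therefore assume that $R$ is diagonal, with entries $r_1,\dots,r_{d_2}$. Put
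$$\ell(z_1,z_2)=\sum_j\frac{r_j}{(1-r_j^2)^2}\Big\{z_{1j}z_{2j}-\frac{r_j}2(z_{1j}^2+z_{2j}^2)\Big\},\qquad \mathcal I=\sum_j\frac{r_j^2}{(1-r_j^2)^2}.$$
Under $\mathsf C_R$, the variance of $\ell(Z)$ is $\mathcal I$. Under $\mathsf C_{(1-\delta)R}$, $0\le\delta\le1$, direct computation gives
$$
{\rm E}\,\ell(Z)=-\delta\mathcal I,\qquad \big\|{\rm E}[\nabla_k\ell(Z)\mid Z_k]\big\|\le c\,\delta\|Z_k\|,\quad k=1,2. \tag{1}
$$

Consider the normal submodel in which only the scales of the coordinates of $Z_1$ and $Z_2$ are unknown. There, $-\ell$ is the efficient score for $\delta$. By the standard power bound (van der Vaart, 1998, Theorem 25.44), no valid test has limiting power above
$$\beta(\tau)=\Phi\big(\tau\sqrt{\mathcal I}-z_\alpha\big),\qquad z_\alpha=\Phi^{-1}(1-\alpha),$$
against $\delta=\tau/\sqrt n$ at standard Gaussian margins. For $d=1$, this is the power delivered by the normal-score statistic of Klaassen and Wellner.

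In low dimension, transport ranks reach $\beta(\tau)$ if the margins are restricted. Let $\hat Z_{ki}$ be the rank of $X_{ki}$ obtained by optimal assignment to an i.i.d. standard Gaussian grid that is independent of the data. Then $\sum_i\ell(\hat Z_i)$ is, given the grids, an affine function of the van der Waerden matrix $n^{-1}\sum_i\hat Z_{1i}\hat Z_{2i}'$.

**Proposition 4.1.** *Let $d\le3$. Suppose that $F_k=\nabla\varphi_k$ with $\kappa^{-1}I\preceq\nabla^2\varphi_k\preceq\kappa I$ for $k=1,2$ and some $\kappa\ge1$. The test rejecting when $\sum_i\ell(\hat Z_i)<-z_\alpha\sqrt{n\mathcal I}$ has limiting size $\alpha$, and limiting power $\beta(\tau)$ against $\delta=\tau/\sqrt n$.*

This says nothing about the size at other margins. We now require validity for all of them.

### 4.2 The power of valid tests

**Theorem 4.2.** *Let $\phi$ be a test of $\mathsf C_R$ with ${\rm E}\phi\le\alpha$ for all margins that have positive $C^\infty$ densities. For all $n$ and $\delta\in(0,1)$, its power against $\mathsf C_{(1-\delta)R}$ with standard Gaussian margins is at most*
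$$\alpha+n^2(4\delta)^{d/2}.$$

Call a margin in $\mathbb R^q$ *$\kappa$-regular* if its transport to $\gamma$ is $\nabla\varphi$, where $\varphi\in C^{q+2}$,
$$\|\nabla\varphi(0)\|\le\kappa,\qquad\kappa^{-1}I\preceq\nabla^2\varphi\preceq\kappa I,$$
and all derivatives of orders $3,\dots,q+2$ are bounded by $\kappa$. This is an infinite-dimensional class when $\kappa>1$. Every nondegenerate Gaussian is $\kappa$-regular for large enough $\kappa$.

**Theorem 4.3.** *Fix $R\ne0$ and $\kappa\ge1$. There are tests $\phi_n$ of $\mathsf C_R$ that are valid for all margins and every $n$, and that satisfy the following, uniformly over $\kappa$-regular margins.*

*(i) If $d\le7$, the power against $\delta=\tau/\sqrt n$ tends to $\beta(\tau)$, for every $\tau>0$.*

*(ii) If $d\ge8$, the power tends to one whenever $n^{-4/d}(\log n)^{6d+9}\le\delta_n\le1$.*

**Corollary 4.4.** *Let $R\neq0$. Valid tests with limiting power $\beta(\tau)$ for all $\tau>0$ at standard Gaussian margins exist if and only if $d\le7$. If $d\ge9$, every sequence of valid tests has limiting power at most $\alpha$ against $\delta=\tau/\sqrt n$ at these margins.*

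Indeed, for $d=8$ the bound of Theorem 4.2 is $\alpha+256\tau^4$, which is less than $\beta(\tau)$ for small $\tau$. For $d\ge9$ it tends to $\alpha$.

## 5. Conclusion

Exact distribution-freeness at independence holds in every dimension. At a dependent Gaussian vector copula, it yields a nontrivial test only when both variables are univariate. Uniform validity is a weaker requirement. Against weakened dependence, it costs nothing to first order at Gaussian margins through dimension seven, and it costs a power of $n$ from dimension nine on.

The results have limits. The logarithmic gap for $d\ge8$ remains open. We claim optimality of $\beta(\tau)$ only at standard Gaussian margins, and at other regular margins a higher power may be possible. Finally, the tests of Theorem 4.3 establish attainability; their pilot estimator and logarithmic constants are not designed for practice.

## 6. Proofs

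Let $\omega_\epsilon$ denote a smooth symmetric probability density supported in the ball of radius $\epsilon$. The letter $c$ denotes constants that depend only on the dimensions, $R$ and $\kappa$.

### 6.1 Proofs for Section 3

**Lemma 6.1.** *Let $d\ge2$, and let $\Psi$ be bounded and measurable on $(\mathbb R^d)^m$. Suppose that $\nabla_1^2\cdots\nabla_m^2\Psi=0$, in the sense of distributions, on the open set where $x_1,\dots,x_m$ are distinct. Then $\int\Psi\,\eta_1\otimes\cdots\otimes\eta_m=0$ for all integrable $\eta_i$ with $\int\eta_i=0$.*

**Proof.** Put $\Psi_\epsilon=\Psi*\omega_\epsilon^{\otimes m}$. This function and all its derivatives are bounded. Let $\Delta_i$ denote the difference between evaluation at $x_i=a_i$ and at $x_i=b_i$, and let $\rho_i=2^{i+1}\epsilon$. We claim that
$$\Delta_1\cdots\Delta_i\nabla^2_{i+1}\cdots\nabla_m^2\Psi_\epsilon=0$$
whenever the points $a_1,b_1,\dots,a_i,b_i,x_{i+1},\dots,x_m$ have pairwise distances greater than $\rho_i$.

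For $i=0$ this follows from the hypothesis. Assume the claim for $i-1$, fix such points, and regard $\Delta_1\cdots\Delta_{i-1}\nabla^2_{i+1}\cdots\nabla_m^2\Psi_\epsilon$ as a function of $x_i$. Its Hessian vanishes outside the closed balls of radius $\rho_{i-1}$ around the fixed points other than $a_i$ and $b_i$. These balls are disjoint. Since $d\ge2$, their complement is connected, and the function is affine on it. Being bounded, it is constant there. The complement contains $a_i$ and $b_i$, which proves the claim.

Take $i=m$ and let $\epsilon\to0$. Then $\Delta_1\cdots\Delta_m\Psi=0$ for almost all $(a_i,b_i)_{i\le m}$. Integrate against $\prod_i\eta_i(a_i)\eta_0(b_i)$, where $\eta_0$ is a probability density. Every term in which $\Psi$ is evaluated at some $b_i$ vanishes, and the remaining term is the integral in the statement. ∎

The next lemma is the main step. Let $\Omega\subset\mathbb R^d$ be one of the three reference domains, and let $D\subset\Omega$ be open, connected and of full measure. Let $z\mapsto p_z\in L^1(\mathbb R^q)$ be real-analytic on $D$, with $\int\|p_z\|_1\,dz<\infty$. The functions $p_z$ need not be positive. For smooth $\varphi$, put
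$$f_\varphi(x,y)=p_{\nabla\varphi(x)}(y)\,\det\nabla^2\varphi(x).$$

Call $\varphi$ *admissible* if it is smooth, $\nabla^2\varphi\succ0$, and $\nabla\varphi$ maps $\mathbb R^d$ onto $\Omega$. Examples for the three domains are $\sqrt{1+\|x\|^2}$, $\sum_j\log(1+e^{x_j})$ and $\|x\|^2/2$.

Let $V$ be the closed linear span in $L^1(\mathbb R^{d+q})$ of the functions $\eta\otimes p_z$ with $z\in D$ and $\int\eta=0$. For a probability density $\eta_0$, put
$$f_0=\eta_0\otimes\int p_z\,dz,\qquad\mathcal A=f_0+V.$$
The affine space $\mathcal A$ does not depend on $\eta_0$. It contains
$$\int K(\cdot\mid z)\otimes p_z\,dz \tag{2}$$
for every signed kernel $K$ with $\int K(x\mid z)\,dx=1$ and $\sup_z\|K(\cdot\mid z)\|_1<\infty$.

**Lemma 6.2.** *Let $d\ge2$. Let $g$ be a bounded symmetric function on $(\mathbb R^{d+q})^n$, and put $\Lambda(f_1,\dots,f_n)=\int g\,f_1\otimes\cdots\otimes f_n$. If $\Lambda(f_\varphi,\dots,f_\varphi)=0$ for all admissible $\varphi$, then $\Lambda(f,\dots,f)=0$ for all $f\in\mathcal A$.*

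**Proof.** Write $\mathcal P(f)=\Lambda(f,\dots,f)$.

*Step 1: continuation to nonconvex potentials.* Let $\varphi$ be admissible. The convolution of $f_\varphi$ with $\omega_\epsilon$ in the variable $x$ has the form (2), with $K(x\mid z)=\omega_\epsilon(x-(\nabla\varphi)^{-1}(z))$. Hence $f_\varphi\in\mathcal A$.

Now let $\varphi_0$ be admissible, and let $u\in C_c^\infty$ satisfy
$$\nabla\varphi_0(x)+t\nabla u(x)\in D\qquad\text{for all }x\in\operatorname{supp}u,\ t\in[0,1]. \tag{3}$$
These points form a compact subset of $D$. Therefore $t\mapsto f_{\varphi_0+tu}$ is a real-analytic $L^1$-valued map on a neighborhood of $[0,1]$.

For small $t$ the potential $\varphi_0+tu$ is admissible. So $\mathcal P(f_{\varphi_0+tu})=0$ for small $t$, and every continuous linear functional that annihilates $V$ vanishes at $f_{\varphi_0+tu}-f_0$. By analyticity and the Hahn–Banach theorem,
$$f_{\varphi_0+u}\in\mathcal A\qquad\text{and}\qquad\mathcal P(f_{\varphi_0+u})=0. \tag{4}$$
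No convexity of $\varphi_0+u$ is needed here.

*Step 2: flat pieces.* Put $\Lambda_m(v_1,\dots,v_m)=\Lambda(v_1,\dots,v_m,f_0,\dots,f_0)$. Suppose that $\Lambda_m$ is not identically zero on $V^m$ for some $m\ge1$, and take the largest such $m$. Then $\mathcal P$ is a polynomial of degree $m$ on $\mathcal A$. For $f\in\mathcal A$ and $v_i\in V$,
$$\sum_{S\subset\{1,\dots,m\}}(-1)^{m-|S|}\,\mathcal P\Big(f+\sum_{i\in S}v_i\Big)=m!\binom nm\Lambda_m(v_1,\dots,v_m). \tag{5}$$

Fix distinct points $a_1,\dots,a_m$. By translating an admissible potential, we obtain $\varphi_0$ with $\nabla\varphi_0(a_i)\in D$ for all $i$. Let $B_i$ be the open ball of radius $\rho$ around $a_i$. Let $\chi_i$ be a smooth cutoff that equals one on $B_i$, is supported in the concentric ball of radius $2\rho$, and has gradient $O(1/\rho)$. For $\|z_i-\nabla\varphi_0(a_i)\|<\rho$, put
$$u_0(x)=\sum_i\chi_i(x)\big\{\varphi_0(a_i)+\langle z_i,x-a_i\rangle-\varphi_0(x)\big\}.$$
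Then $\|\nabla u_0\|_\infty=O(\rho)$. Fix $\rho$ small enough that the supports of the $\chi_i$ are disjoint and (3) holds for $u_0$, for all such $z_i$.

On $B_i$, the function $\varphi_0+u_0$ is affine with gradient $z_i$. In particular, $f_{\varphi_0+u_0}$ vanishes there. Take $u_i\in C_c^\infty(B_i)$. For small $s$, condition (3) holds for each $u=u_0+s\sum_{i\in S}u_i$, and
$$f_{\varphi_0+u}=f_{\varphi_0+u_0}+\sum_{i\in S}v_i,\qquad v_i(x,y)=s^d\,p_{z_i+s\nabla u_i(x)}(y)\,\det\nabla^2u_i(x).$$
By (4), each $v_i$ lies in $V$ and every term on the left of (5) is zero. Divide by $s^{dm}$ and let $s\to0$. We obtain
$$\int\Psi_z(x_1,\dots,x_m)\prod_{i=1}^m\det\nabla^2u_i(x_i)\,dx=0. \tag{6}$$
Here $\Psi_z$ is the bounded function obtained by integrating $g$ against $p_{z_i}(y_i)$ for $i\le m$ and against $f_0(x_i,y_i)$ for $i>m$.

*Step 3: conclusion.* Let $\eta_i\in C_c^\infty(B_i)$. Choose $u_i$ to be quadratic near the support of $\eta_i$, with Hessian $I-e_ie_i'$, where $e_i$ is any unit vector. Replace $u_i$ by $u_i+t_i\eta_i$ in (6) and differentiate in each $t_i$ at zero. The cofactor matrix of $I-e_ie_i'$ is $e_ie_i'$, so
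$$\int\Psi_z\prod_i\partial^2_{e_i}\eta_i(x_i)\,dx=0.$$
The left side is analytic in $z$ on the connected set $D^m$ and vanishes on an open subset. It therefore vanishes on all of $D^m$.

The matrices $ee'$ span the symmetric matrices, and the points $a_i$ were arbitrary. Thus every $\Psi_z$ satisfies the hypothesis of Lemma 6.1. It follows that $\Lambda_m(\eta_1\otimes p_{z_1},\dots,\eta_m\otimes p_{z_m})=0$ whenever all $\eta_i$ have integral zero. By multilinearity and continuity, $\Lambda_m=0$ on $V^m$, a contradiction.

Hence $\mathcal P$ is constant on $\mathcal A$, and the constant is $\mathcal P(f_\varphi)=0$. ∎

**Proof of Theorem 3.1.** Let $g$ be the average of $\phi-a$ over all permutations of the $n$ observed pairs. Fix the second margin, with density $\zeta_0$. Let $p_z$ be the joint density of $(Z_1,X_2)$ at $Z_1=z$. It is the image of $p(z,\cdot)$ under a bounded linear map, so it is analytic in $z$.

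For admissible $\varphi$, the function $f_\varphi$ is the density of $(\nabla\varphi^*(Z_1),X_2)$, which has copula $\mathsf C$. Lemma 6.2 applies and shows that $\mathcal P$ vanishes on $\mathcal A$. In particular it vanishes at $\eta_0\otimes\zeta_0$, for every density $\eta_0$. This proves (i).

For (ii), suppose first that $d_2=1$, and take $\zeta_0>0$. Since $R\neq0$, completeness of the normal location family shows that a bounded $h$ with $\int hp_z=0$ for all $z$ vanishes a.e. The $p_z$ thus span a dense subspace of $L^1(\mathbb R)$. So $\mathcal A$ contains every joint density with second margin $\zeta_0$. Joint densities with a positive second margin are dense among all joint densities, and $\mathcal P$ is continuous on $L^1$. The claim follows.

Suppose now that $d_2\ge2$. The form ${\rm E}[u(Z_1)v(Z_2)]$ has infinite rank on centered square-integrable functions, as the Hermite polynomials of a correlated pair of canonical coordinates show. Bounded functions are dense. Hence, for each $q$, there are bounded centered $u_j,v_j$, $j\le q$, with ${\rm E}[u_j(Z_1)v_l(Z_2)]=1\{j=l\}$.

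Take integrable $\eta_j,\zeta_j$ with integral zero, and put
$$K_1(x\mid z)=\eta_0(x)+\sum_j\eta_j(x)u_j(z),\qquad K_2(y\mid z)=\zeta_0(y)+\sum_j\zeta_j(y)v_j(z).$$
We have shown that $\mathcal P$ vanishes at (2) with $K=K_1$, whatever the second margin. This is the hypothesis of Lemma 6.2 for the second block, with the analytic family $z_2\mapsto\int K_1(\cdot\mid z_1)p(z_1,z_2)\,dz_1$. Consequently $\mathcal P$ vanishes at
$$\iint K_1(\cdot\mid z_1)\otimes K_2(\cdot\mid z_2)\,p(z_1,z_2)\,dz_1dz_2=\eta_0\otimes\zeta_0+\sum_{j\le q}\eta_j\otimes\zeta_j.$$
Every joint density with margins $\eta_0$ and $\zeta_0$ is an $L^1$ limit of such functions. ∎

**Proof of Proposition 3.2.** Fix a unit vector $e$. Let $a_1,a_2\ge0$ be nonzero smooth functions with compact supports in $\Omega_1$. Choose the supports so that $z-z'$ makes an angle of less than $30^\circ$ with $e$ whenever $a_1(z)a_2(z')>0$. Put $\bar a_j=\int a_j\,d{\rm Q}_1$, and let $\pi_j$ be the orthonormal Legendre polynomial of degree $j$ on $(0,1)$. For small $\epsilon$,
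$$1+\epsilon\sum_{j=1}^2\{a_j(z)-\bar a_j\}\pi_j(u)$$
is a positive copula density relative to ${\rm Q}_1\otimes{\rm Q}_2$. The polynomials $h_j=\bar a_j+\pi_j/\epsilon$ satisfy ${\rm E}[h_j(Z_2)\mid Z_1]=a_j(Z_1)$.

Comparing $X_{21}$ with $X_{23}$ gives a bounded estimate $\hat h_1$ of $h_1(Z_{21})$. Comparing $X_{22}$ with $X_{24}$ and $X_{25}$ gives a bounded estimate $\hat h_2$ of $h_2(Z_{22})$. Given the first two observations, these estimates are independent and unbiased. Put
$$S=\hat h_1\hat h_2\,1\big\{\langle X_{11}-X_{12},e\rangle<-\tfrac12\|X_{11}-X_{12}\|\big\}.$$
Under the copula, ${\rm E}S$ is the expectation of $a_1(Z_{11})a_2(Z_{12})$ times this indicator. That product is zero a.s., because $\langle X_{11}-X_{12},Z_{11}-Z_{12}\rangle\ge0$. Under independence, ${\rm E}S$ is $\bar a_1\bar a_2$ times a positive probability. For small $t>0$, the test $\alpha+tS$ has the required properties. ∎

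### 6.2 Proofs for Section 4

We use four published results.

- **(T)** For every probability measure $\mu$, $W_2^2(\mu,\gamma)\le2\,{\rm KL}(\mu\|\gamma)\le2\chi^2(\mu\|\gamma)$ (Talagrand, 1996).
- **(P)** For probability measures $\nu$ and $g\nu$ on a cube, $W_2(g\nu,\nu)\le2\|g-1\|_{H^{-1}(\nu)}$. Here $\|h\|_{H^{-1}(\nu)}=\sup\{\int uh\,d\nu:\int\|\nabla u\|^2d\nu\le1\}$ (Peyre, 2018).
- **(B)** If a family of densities has a Hellinger $\eta$-net of log-cardinality at most $m\eta^2$, with $m\eta^2\geq1$, then some net-valued estimator based on $m$ observations has squared Hellinger risk $O(\eta^2)$, uniformly over the family (Le Cam, 1973; Birgé, 1983).
- **(L)** The empirical measure $\gamma_n$ of a standard Gaussian sample in $\mathbb R^3$ satisfies ${\rm E}W_2^2(\gamma_n,\gamma)=O(n^{-2/3})$ (Ledoux and Zhu, 2021). By projection, the same bound holds in lower dimensions.

We also use a known stability inequality (Gigli, 2011; Manole et al., 2024). Let $(X,Z)$ be square-integrable with cyclically monotone support, and let $\kappa^{-1}I\preceq\nabla^2\varphi\preceq\kappa I$. Then
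$${\rm E}\|\nabla\varphi(X)-Z\|^2\le\kappa^2\,W_2^2\big({\rm Law}(\nabla\varphi(X)),{\rm Law}(Z)\big). \tag{7}$$
Indeed, the gap $\varphi(x)+\varphi^*(z)-\langle x,z\rangle$ lies between $(2\kappa)^{-1}$ and $\kappa/2$ times $\|\nabla\varphi(x)-z\|^2$. The pair $(X,Z)$ minimizes the expected gap among couplings with the same margins.

Finally, since $\ell$ is a quadratic form,
$$\ell(y)-\ell(z)=\langle\nabla\ell(z),y-z\rangle+\ell(y-z). \tag{8}$$

**Proof of Proposition 4.1.** Work under $\mathsf C_R$. Apply (7) to the empirical coupling of $X_{ki}$ and $\hat Z_{ki}$. With (L), this gives $\sum_i\|\hat Z_{ki}-Z_{ki}\|^2=O_{\rm P}(n^{1/3})$. The quadratic terms in (8) therefore sum to $o_{\rm P}(\sqrt n)$.

Given the $k$th block of data and its grid, the vectors $\nabla_k\ell(Z_i)$ are independent with bounded covariance, and they are centered by (1). So the linear terms sum to $O_{\rm P}(n^{1/6})$. Hence
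$$\sum_i\ell(\hat Z_i)=\sum_i\ell(Z_i)+o_{\rm P}(\sqrt n).$$
By contiguity this also holds for $\delta=\tau/\sqrt n$. The central limit theorem and (1) complete the proof. ∎

**Proof of Theorem 4.2.** Put $a=1-\delta$ and $s^2=1-a^2$, and let $k_z$ be the $N(az,s^2I)$ density on $\mathbb R^d$. If $(Z_1,Z_2)\sim\mathsf C_R$ and $X_1$ is drawn from $k_{Z_1}$, then $(X_1,Z_2)\sim\mathsf C_{aR}$. We imitate this added noise by the gradient of a random convex function.

*The random potential.* Let $\Pi=\{(x_j,t_j)\}$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. Let $S(z)$ be the point $x_j$ that minimizes $t_j/k_z(x_j)$. By the mapping theorem, the pairs $(x_j,t_j/k_z(x_j))$ form a Poisson process with intensity $k_z(x)\,dx\,dt$. For each $z$, the minimizer is therefore a.s. unique, and $S(z)$ has density $k_z$.

The same index maximizes the affine functions in
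$$\psi(z)=\max_j\Big\{\langle z,x_j\rangle-\frac{\|x_j\|^2}{2a}-\frac{s^2}a\log t_j\Big\}.$$
For each $M$, the function $\sup_{\|z\|\le M}k_z$ is integrable. Hence only finitely many indices compete on a bounded set. Thus $\psi$ is a.s. finite, convex and locally polyhedral, and $S=\nabla\psi$ a.e.

*Decoupling.* Fix distinct $z_1,\dots,z_n$, and let $W_i$ be the Voronoi cell of $az_i$ among the points $az_1,\dots,az_n$. Let $\Pi_i$ agree with $\Pi$ above $W_i$, and with a fresh independent copy of $\Pi$ elsewhere. The processes $\Pi_i$ are independent. Their minimizers $S_i$ for $z_i$ are therefore independent, with densities $k_{z_i}$.

If both $S(z_i)$ and $S_i$ lie in $W_i$, they coincide. The Gaussian tail bound then gives
$${\rm P}\{S(z_i)\ne S_i\text{ for some }i\}\le2\sum_i\int_{W_i^c}k_{z_i}\le\sum_{i\ne l}\exp\Big(-\frac{a^2\|z_i-z_l\|^2}{8s^2}\Big).$$
Take $z_i=Z_{1i}$, with the sample $(Z_{1i},Z_{2i})$ from $\mathsf C_R$ independent of the Poisson processes. The expectation of the last sum is
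$$n(n-1)\Big(\frac{2s^2}{1+s^2}\Big)^{d/2}\le n^2(4\delta)^{d/2}. \tag{9}$$

*Smooth margins.* Put $\psi_\epsilon=\psi*\omega_\epsilon+\epsilon\|z\|^2/2$. Its gradient is a smooth diffeomorphism of $\mathbb R^d$. Given $\Pi$, the pairs $(\nabla\psi_\epsilon(Z_{1i}),Z_{2i})$ are thus i.i.d. with copula $\mathsf C_R$ and positive smooth marginal densities. The test rejects these data with probability at most $\alpha$.

With probability tending to one as $\epsilon\to0$, we have $\nabla\psi_\epsilon(Z_{1i})=S(Z_{1i})+\epsilon Z_{1i}$ for all $i$. Outside an event of probability at most (9), this equals $S_i+\epsilon Z_{1i}$. The law of $(S_i+\epsilon Z_{1i},Z_{2i})_{i\le n}$ converges in total variation to $\mathsf C_{aR}^{\otimes n}$. Letting $\epsilon\to0$ proves the theorem. ∎

**Proof of Theorem 4.3.** Put
$$L=\log n,\qquad\epsilon=n^{-\min(3/5,\,4/d)},\qquad\lambda=L^{4d+4},\qquad\epsilon'=\lambda\epsilon,\qquad b_n=L^{6d+8}\epsilon.$$
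Use $m=\lceil n/L\rceil$ observations for a pilot estimate, and the other $N=n-m$ for the test. Steps 1–4 concern one block, of dimension $q\le d$, whose index we omit. We take $n$ large throughout.

*Step 1: the pilot.* A $\kappa$-regular density has the form $f=\gamma(\nabla\varphi)\det\nabla^2\varphi$. Let $M=\log(1/\eta)$. Suppose two such potentials have gradients within $\eta$ at the origin and Hessians within $\eta$ on $[-M,M]^q$. Then their log-densities differ by at most $cM^2\eta$ on that cube. Each density has mass at most $c\eta^2$ outside it.

A $C^q$ ball on a unit cube in $\mathbb R^q$ has sup-norm entropy $O(1/\eta)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The Hellinger entropy of the $\kappa$-regular class is therefore at most $\eta^{-1}\log^c(1/\eta)$.

By (B), there is an estimator $\hat f$, always $\kappa$-regular and with potential $\hat\varphi$, whose squared Hellinger risk on that class is at most $m^{-2/3}L^c$. Thus, uniformly over $\kappa$-regular margins,
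$$H^2:=\int\big(\sqrt{\hat f}-\sqrt f\big)^2\le\epsilon\qquad\text{with probability tending to one.} \tag{10}$$

From now on we condition on the pilot sample. Put $Y=\nabla\hat\varphi(X)$, and let $\mu$ be its law. Until Step 4, the true margin is arbitrary.

*Step 2: a check of the pilot.* Partition $\mathbb R^q$ into cubes of side $1/L$. Let $\mathcal Q$ be the set of cubes with Gaussian mass at least $8\epsilon'$, and let $B$ be their union. Then
$$B\subset\{\|y\|\le L\},\qquad|\mathcal Q|\le cL^{2d},\qquad\gamma(B^c)\le cL^{2d}\epsilon'.$$
On each $A\in\mathcal Q$, the Gaussian density varies by a bounded factor.

For $A\in\mathcal Q$, put $w=\gamma(A)$, and let $J\le cL$ be the largest integer with $4^J\le w/\epsilon$. For $0\le j\le J$, divide $A$ into $2^{jq}$ congruent cubes $Q$, and put
$$\Delta_{A,j}=\sum_Q\{\mu(Q)-\gamma(Q)\}^2,\qquad t_{A,j}=\epsilon'w\,2^{j(2-q)}.$$
An unbiased estimate of $\Delta_{A,j}$ is
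$$\hat\Delta_{A,j}=\frac1{N(N-1)}\sum_{i\ne l}\sum_Q\{1_Q(Y_i)-\gamma(Q)\}\{1_Q(Y_l)-\gamma(Q)\}.$$
Add one more triple: $\Delta_0=\mu(B^c)$, its empirical frequency $\hat\Delta_0$, and $t_0=L^{2d+1}\epsilon'$. The block *passes* if $\hat\Delta\le t$ for all these triples.

The covariance matrix of $(1_Q(Y))_Q$ is dominated by ${\rm diag}(\mu(Q))$. The variance formula for U-statistics gives
$${\rm Var}\,\hat\Delta_{A,j}\le\frac{4\Delta_{A,j}\sigma}N+\frac{4\sigma^2}{N^2},\qquad\sigma:=\Big\{\sum_Q\mu(Q)^2\Big\}^{1/2}\le\Delta_{A,j}^{1/2}+cw2^{-jq/2}.$$

We have $4^j\epsilon\le w\le1$. Together with $n\epsilon\ge1$ if $q\le4$, and with $\epsilon^{-q/4}\le n$ if $q>4$, this implies $2^{jq/2}\le n\epsilon4^j$. Squaring gives $2^{jq}\le n^2\epsilon4^jw$. Hence
$$t_{A,j}\ge\lambda w2^{-jq/2}/n\qquad\text{and}\qquad t_{A,j}\ge\lambda/n^2.$$
It follows that $\sigma/N\le c\lambda^{-1/2}(\Delta_{A,j}+t_{A,j})$, and so
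$${\rm Var}\,\hat\Delta\le c\lambda^{-1/2}(\Delta+t)^2.$$
The additional triple satisfies the same bound, because its variance is at most $\Delta_0/N$.

There are at most $cL^{2d+1}$ triples. By Chebyshev's inequality, with probability at least $1-c/L$, all of them satisfy $|\hat\Delta-\Delta|\le(\Delta+t)/4$. Therefore, for every $\mu$:

- **(a)** if $\Delta>2t$ for some triple, the block passes with probability at most $c/L$;
- **(b)** if $\Delta\le t/2$ for all triples, it passes with probability at least $1-c/L$.

*Step 3: what the check certifies.* Put $\tilde Y=Y1_B(Y)$. We show that, if $\Delta\le2t$ for all triples, then
$${\rm E}\|\tilde Y-Z\|^2\le c\,b_n/L. \tag{11}$$

Fix $A\in\mathcal Q$. The case $j=0$ gives $\{\mu(A)-w\}^2\le2\epsilon'w$, so $w/2\le\mu(A)\le3w/2$. Let $\nu=\gamma(\cdot\mid A)$, and let $g_j$ equal $\mu(Q\mid A)/\nu(Q)$ on each cube $Q$ of level $j$. Then $g_0=1$ and
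$$\|g_j-1\|^2_{L^2(\nu)}\le c\,2^{jq}\Delta_{A,j}/w^2\le c\,4^j\epsilon'/w.$$

The increment $g_j-g_{j-1}$ has $\nu$-mean zero on each cube of level $j-1$, and its $L^2(\nu)$ norm is at most that of $g_j-1$. The Poincaré inequality on these cubes gives
$$\|g_j-g_{j-1}\|_{H^{-1}(\nu)}\le c\,2^{-j}\|g_j-1\|_{L^2(\nu)}\le c\sqrt{\epsilon'/w}.$$
Moreover, $\mu(\cdot\mid A)$ and $g_J\nu$ give the same mass to each cube of level $J$. Their squared Wasserstein distance is thus at most $c4^{-J}\le c\epsilon/w$. By (P) and the triangle inequality,
$$\mu(A)\,W_2^2\big(\mu(\cdot\mid A),\nu\big)\le cL^2\epsilon'.$$

Put $\bar\mu=\sum_A\mu(A\mid B)\gamma(\cdot\mid A)$. Summing the last bound over $A$ gives $W_2^2(\mu(\cdot\mid B),\bar\mu)\le cL^{2d+2}\epsilon'$. Next,
$$1+\chi^2(\bar\mu\|\gamma)=(1-\Delta_0)^{-2}\sum_A\frac{\mu(A)^2}{\gamma(A)}\le(1-\Delta_0)^{-2}\big\{1+2\epsilon'|\mathcal Q|+\gamma(B^c)\big\}\le1+ct_0.$$
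By (T), we conclude that $W_2^2(\mu(\cdot\mid B),\gamma)\le cL^{2d+2}\epsilon'$.

Conditionally on $Y\in B$, the vector $X$ is bounded and $(X,Z)$ still has cyclically monotone support. The conditional law of $Z$ has density at most $(1-\Delta_0)^{-1}$ relative to $\gamma$. By (T), its squared Wasserstein distance to $\gamma$ is at most $ct_0$. Inequality (7) therefore gives
$${\rm E}\big[\|Y-Z\|^2\,\big|\,Y\in B\big]\le cL^{2d+2}\epsilon'.$$
On the complementary event,
$${\rm E}\big[\|Z\|^2;Y\notin B\big]\le L^2\Delta_0+{\rm E}\big[\|Z\|^2;\|Z\|>L\big]\le cL^2t_0.$$
Since $L^2t_0=b_n/L$, this proves (11). No moment or smoothness assumption on the true margin was used.

*Step 4: regular margins pass.* Suppose the margin is $\kappa$-regular and $H^2\le\epsilon$. The diffeomorphism $\nabla\hat\varphi$ pushes $\hat f$ to $\gamma$ and $f$ to $\mu$. So $H^2$ is also the squared Hellinger distance between $\mu$ and $\gamma$. Hence $\mu(E)\le2\gamma(E)+2\epsilon$ for every Borel set $E$. This gives $\Delta_0\le t_0/2$, and $\mu(A)\le3w$ for $A\in\mathcal Q$.

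By regularity of $f$ and $\hat f$, the density of $\mu$ satisfies $\|\nabla\log\mu(y)\|\le c(1+\|y\|)$. It therefore varies by a bounded factor on each $A\in\mathcal Q$, and $\mu\le c\gamma$ there. Consequently,
$$\Delta_{A,j}\le cw2^{-jq}\int_A\frac{(\mu-\gamma)^2}\gamma\le cw2^{-jq}H^2\le t_{A,j}/2.$$
Thus (b) and (11) both apply.

*Step 5: the test.* Let $\tilde Y_i=(\tilde Y_{1i},\tilde Y_{2i})$. Let $\phi_n^0$ reject when both blocks pass and
$$\frac1N\sum_i\ell(\tilde Y_i)<-z_\alpha\sqrt{\mathcal I/N}-b_n.$$

Suppose that (11) holds for both blocks and that the copula is $\mathsf C_{(1-\delta)R}$. Each $\tilde Y_k$ is a function of $Z_k$. By (8), (1) and the Cauchy–Schwarz inequality,
$$\big|{\rm E}\{\ell(\tilde Y)-\ell(Z)\}\big|\le c\,b_n/L+c\,\delta\sqrt{b_n}. \tag{12}$$
Since $\|\tilde Y_k\|\le L$, we also have
$${\rm E}\{\ell(\tilde Y)-\ell(Z)\}^2\le cLb_n+c\,{\rm E}\big[\|Z\|^4;\|Z\|>L\big]\to0.$$
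So $N^{-1}\sum_i\ell(\tilde Y_i)$ differs from $N^{-1}\sum_i\ell(Z_i)$ by the bias (12) and a term that is $o(N^{-1/2})$ in quadratic mean. Both bounds are uniform over the margins and the pilot.

Take $\delta=0$ and arbitrary margins. For each value of the pilot, either (a) applies to some block, or (11) holds for both. In the first case, the rejection probability is at most $c/L$. In the second, the bias is at most $b_n$, and the central limit theorem for $\ell(Z_i)$ bounds the rejection probability by $\alpha+o(1)$.

Hence the supremum $\alpha_n$ of the size over all margins satisfies $\limsup\alpha_n\le\alpha$. The test $\phi_n=\phi_n^0\,\alpha/\max(\alpha,\alpha_n)$ is valid for every $n$ and has the same limiting power as $\phi^0_n$.

At $\kappa$-regular margins, (10) and Step 4 show that both blocks pass and satisfy (11) with probability tending to one. If $d\le7$, then $\epsilon\le n^{-4/7}$, so $\sqrt n\,b_n\to0$. Since $N/n\to1$, (1), (12) and the central limit theorem give the limiting power $\beta(\tau)$.

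If $d\ge8$, the condition in (ii) implies $\delta_n/(b_n+n^{-1/2})\to\infty$. The mean $-\delta_n\mathcal I$ then dominates the bias, the threshold and the standard deviation. The power tends to one by Chebyshev's inequality. ∎

## References

Bell, C. B., Blackwell, D. and Breiman, L. (1960). On the completeness of order statistics. *Ann. Math. Statist.* **31** 794–797.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

Bryan, J. G., Niles-Weed, J. and Hoff, P. D. (2021). The multirank likelihood for semiparametric canonical correlation analysis. arXiv:2112.07465.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45** 223–256.

Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

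Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011). Sublinear time algorithms for Earth Mover's Distance. *Theory Comput. Syst.* **48** 428–442.

Fan, Y. and Henry, M. (2023). Vector copulas. *J. Econometrics* **234** 128–150.

Gigli, N. (2011). On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* **54** 401–409.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: A measure transportation approach. *Ann. Statist.* **49** 1139–1165.

Hallin, M., Werker, B. J. M. and Zhou, B. (2026). Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances. arXiv:2603.07273.

Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. *Ann. Appl. Stat.* **1** 265–283.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* **20** 604–622.

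Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: Normal margins are least favourable. *Bernoulli* **3** 55–77.

Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

Ledoux, M. and Zhu, J.-X. (2021). On optimal matching of Gaussian samples III. *Probab. Math. Statist.* **41** 237–265.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* **64** 6967–6978.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* **52** 966–998.

Mattner, L. (1996). Complete order statistics in parametric models. *Ann. Statist.* **24** 1265–1282.

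McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* **80** 309–323.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* **28** 2663–2688.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* **24** 1489–1501.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: Geometry and efficient rank-based estimation. *Ann. Statist.* **42** 1911–1940.

Shi, H., Drton, M., Hallin, M. and Han, F. (2025). Distribution-free tests of multivariate independence based on center-outward quadrant, Spearman, Kendall, and van der Waerden statistics. *Bernoulli* **31** 106–129. arXiv:2111.15567.

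Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
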